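\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
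\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}

\title{Infill asymptotics for inhomogeneous Gibbs point processes:\\ what can be estimated and selected}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gibbs point process is observed in a fixed window while its intercept tends to infinity. For H\"older continuous positive definite pair potentials, in any dimension and at any interaction strength, we determine which parameters of the conditional intensity can be learned. The effect of a covariate can be consistently estimated or selected if and only if the covariate lies outside the reproducing kernel Hilbert space of the potential. The maximum likelihood estimator is asymptotically normal and efficient, with explicit standard errors, and its rate is always slower than the square root of the number of points. On the torus, two potentials can be distinguished if and only if the Gaussian measures with these covariances are singular. The pseudo-likelihood estimator is always inconsistent, and no tuning of the adaptive lasso repairs it.
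\end{abstract}

{\renewcommand{\abstractname}{R\'esum\'e}
\begin{abstract}
Nous d\'eterminons les param\`etres estimables d'un processus ponctuel de Gibbs \`a potentiel d\'efini positif, observ\'e dans une fen\^etre fixe avec un nombre croissant de points. L'effet d'une covariable est estimable de fa\c{c}on consistante si et seulement si elle n'appartient pas \`a l'espace \`a noyau reproduisant du potentiel. Le maximum de vraisemblance est efficace, tandis que la pseudo-vraisemblance, p\'enalis\'ee ou non, est inconsistante.
\end{abstract}}

\section{Introduction}

Gibbs point processes describe patterns of interacting points, such as trees competing for light. They are specified by a Papangelou conditional intensity, usually log-linear in some spatial covariates, and they are usually fitted by pseudo-likelihood. The asymptotic theory of this method lets the window grow \citep{JM91,JK94,CL17,BC23}. So does the consistency theory of maximum likelihood \citep{DL17}.

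For the ordinary intensity function there is also an infill theory, in which the window is fixed and the intercept diverges \citep{CCW21,CCL23}. \citet{CBC23} proposed to treat both intensities and both regimes together, with the expected number of points $\mu_n$ as the sample size. Their theorem gives $\sqrt{\mu_n}$-consistency and sparsity of the adaptive lasso, provided that the score and the Hessian have their usual orders of magnitude. For Gibbs models under infill, this proviso is assumed and not verified. It is delicate, because each point interacts with a number of neighbours proportional to $\mu_n$. Results for dense spin systems, such as those of \citet{Deb25}, keep the total interaction per site bounded and do not apply. This leaves a basic question open: what does a single, very dense Gibbs pattern reveal about its conditional intensity?

We answer it for positive definite pair potentials $\phi$. The pattern behaves like one continuous observation of a Gaussian random field whose mean is the covariate term and whose \emph{covariance function is the potential}. The phenomena of fixed-domain geostatistics \citep{IR78,Stein99,Zhang04,Bolin26} then reappear. Smooth covariates carry bounded information, rough ones carry information of a nonstandard order, and only microergodic interaction parameters can be learned. The same Gaussian field persists in the conditional intensity, which makes pseudo-likelihood inconsistent even when consistent estimators exist.

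The probabilistic core is a central limit theorem for linear statistics that needs no smoothness of the test function. The closest results concern log, Coulomb and Riesz gases \citep{Joh98,LS18,Ser23,PS25}. They treat particular singular potentials and smooth test functions, by loop equations or transport. Our proof combines two classical devices, duplicated variables \citep{Gin70} and the Kac--Siegert, or sine-Gordon, transformation \citep[see][]{BM99}. Duplication produces a charge-symmetric system, for which we prove a bound in the spirit of the Gaussian domination of \citet{FP78}. Unlike theirs, our transformed measure is not positive, and the main work is to control its total variation.

Section~\ref{sec:model} presents the model. Section~\ref{sec:main} identifies the estimable parameters and Section~\ref{sec:pl} treats pseudo-likelihood. Proofs are in the appendices.

\section{Gibbs point processes under infill}\label{sec:model}

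\subsection{Notation}

The window $D$ is either the torus $\RR^d/\ZZ^d$ or a compact convex subset of $\RR^d$ of volume one. We identify a finite pattern $\bX$ with its counting measure, write $m(f)=\int f\,\dd m$ for any measure $m$, and set $N=\bX(1)$. Integrals without a measure are Lebesgue integrals over $D$. The Poisson law with intensity $n$ is $\Pi_n$, and $\bar\bX=\bX-n\,\dd u$.

Let $\phi$ be an even, continuous, positive definite function on the torus or on $\RR^d$. Put $\phi_u=\phi(\cdot-u)$ and $\cE_\phi(m)=\iint\phi(u-v)\,m(\dd u)\,m(\dd v)$. We denote by $H$ the reproducing kernel Hilbert space of $\phi$ on $D$, and by $G$ the centred Gaussian field on $D$ with covariance $\phi(u-v)$.

\subsection{Inhomogeneous parametric models}

For a bounded function $g$, let $\P^\phi_{n,g}$ be the law whose density with respect to $\Pi_n$ is proportional to
\begin{equation}\label{eq:density}
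\exp\big\{\bar\bX(g)-\tfrac12\cE_\phi(\bar\bX)\big\}.
\end{equation}
This is the pairwise interaction process with Papangelou conditional intensity
\begin{equation}\label{eq:lambda}
\lambda(u,\bx)=\exp\Big\{\theta_n(u)+g(u)-\sum_{v\in\bx}\phi(u-v)\Big\},
\qquad \theta_n(u)=\log n-\frac{\phi(0)}2+n\int\phi_u .
\end{equation}
On the torus $\theta_n$ is constant, and $n$ is simply a parametrization of a diverging intercept. This is the infill regime of \citet{CBC23} with periodic boundary conditions. In a window of $\RR^d$, for integrable $\phi$, the offset $\theta_n$ is a constant minus $n\int_{D^c}\phi_u$. It then includes an edge correction, which replaces the unobserved exterior by its mean density.

We write $\rho_n$ for the intensity of $\bX$ and for the corresponding measure, and $\mu_n=\EE N$. We shall see that $\mu_n\sim n$. The statistical model is
\[
g(u)=\beta_0+\bbeta^\top\bz(u),\qquad \bz=(z_1,\dots,z_p)^\top,\qquad(\beta_0,\bbeta)\in\RR^{1+p}.
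\]

\subsection{Conditions and classes of potentials}

The following conditions are in force throughout.
\begin{enumerate}[($\mathcal C$.1)]
\item $\phi$ is positive definite, and $\phi(0)-\phi(u)\le C|u|^\alpha$ for some $C,\alpha>0$.\label{C1}
\item $H$ contains the constants and is dense in $C(D)$.\label{C2}
\item The covariates are bounded Borel functions, and $1,z_1,\dots,z_p$ are linearly independent in $L^2(D)$.\label{C3}
\end{enumerate}

Condition~\ref{C1} puts no bound on the size of $\phi$. On the torus, \ref{C2} says that all Fourier coefficients $\hat\phi_k$ are positive. Condition~\ref{C3} allows pixel images and indicators of regions. After changing $\bz$ on a null set, we may assume that any combination $\bb^\top\bz$ that is a.e.\ equal to a continuous function is itself continuous.

Table~\ref{tab} gives examples. The overlap-area model of \citet{Pen84} is locally stable and has finite range, as required by \citet{CBC23}. On the torus it satisfies \ref{C2} for all but countably many radii. The Strauss potential is neither continuous nor positive definite, and our theorems do not cover it.

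\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
Potential & Space $H$\\
\hline
Mat\'ern of smoothness $\nu$ (exponential if $\nu=1/2$) & Sobolev space of order $\nu+d/2$\\
Overlap area, $\psi\,|B(0,R)\cap B(u,R)|$ & moving averages of $L^2$ functions over $R$-balls\\
Gaussian, periodized on the torus & $\{h:\sum_k e^{c|k|^2}|\hat h_k|^2<\infty\}$\\
\hline
\end{tabular}
\caption{Potentials satisfying \ref{C1}--\ref{C2}.}\label{tab}
\end{table}

\section{Statistical inference under infill}\label{sec:main}

\subsection{Estimation and selection of covariate effects}

We first take $\phi$ as known. For a finite measure $m$ and a bounded function $f$, let
\begin{equation}\label{eq:I}
I(f;m)=\min_{h\in H}\big\{\|h\|_H^2+m\big((f-h)^2\big)\big\}.
\end{equation}
This is a quadratic form in $f$, and we write $I(f,f';m)$ for its bilinear form. Define symmetric $p\times p$ matrices $\bJ_n$ and $\hat\bJ_n$ by
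\[
\bb^\top\bJ_n\bb=\min_{c\in\RR}I(\bb^\top\bz-c;\rho_n),\qquad
\bb^\top\hat\bJ_n\bb=\min_{c\in\RR}I(\bb^\top\bz-c;\bX).
\]
The first minimum is attained at $c=\bb^\top\mathbf c_n$, where $\mathbf c_n=I(\bz,1;\rho_n)/I(1;\rho_n)$. Since $\rho_n>0$, the matrix $\bJ_n$ is invertible. Put $\bff_n=\bJ_n^{-1/2}(\bz-\mathbf c_n)$ and
\[
\cV=\{\bb\in\RR^p:\ \bb^\top\bz\in H\}.
\]
A quantity is \emph{estimable} if some sequence of estimators converges to it in probability under every parameter value. Covariate $j$ is \emph{selectable} if some sequence of rules decides whether $\beta_j=0$, with error probability tending to zero under every parameter value.

\begin{theorem}\label{thm:main}
Assume \ref{C1}--\ref{C3} and fix $(\beta_0,\bbeta)$. As $n\to\infty$, the following hold.
\begin{enumerate}[(i)]
\item Normality and efficiency: the maximum likelihood estimator $(\hat\beta_0,\hat\bbeta)$ exists with probability tending to one, and
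\[
\bJ_n^{1/2}(\hat\bbeta-\bbeta)\Rightarrow\mathcal N(0,\Id),\qquad
\bJ_n^{-1/2}\hat\bJ_n\bJ_n^{-1/2}\to\Id\ \text{ in probability}.
\]
Moreover, for every $\bt\in\RR^p$,
\begin{equation}\label{eq:lan}
\log\frac{\dd\P^\phi_{n,g+\bt^\top\bff_n}}{\dd\P^\phi_{n,g}}
=\bt^\top\bJ_n^{1/2}(\hat\bbeta-\bbeta)-\tfrac12|\bt|^2+o_\P(1).
\end{equation}
\item Information: $\bJ_n=o(\mu_n)$. Further, $\bb^\top\bJ_n\bb$ tends to $\min_c\|\bb^\top\bz-c\|_H^2$ if $\bb\in\cV$, and to infinity otherwise.
\item Dichotomy: for $\bb\in\cV$, the laws with parameters $\bbeta$ and $\bbeta+\bb$ are mutually contiguous. The combination $\bv^\top\bbeta$ is estimable if and only if $\bv\perp\cV$. Covariate $j$ is selectable if and only if $b_j=0$ for all $\bb\in\cV$. In that case it suffices to retain it when $|\hat\beta_j|>\{(\hat\bJ_n^{-1})_{jj}\}^{1/4}$.
\end{enumerate}
\end{theorem}

The function $g+\bt^\top\bff_n$ has slope $\bbeta+\bJ_n^{-1/2}\bt$. So \eqref{eq:lan} is local asymptotic normality, and it shows that $\hat\bbeta$ is efficient in the sense of H\'ajek and Le Cam \citep[Chapter~8]{vdV98}. The role of the sample size is played by $\bJ_n$, and no regular estimator converges at the rate $\sqrt{\mu_n}$.

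By (iii), the whole support of $\bbeta$ can be recovered exactly when $\cV=\{0\}$. With an exponential potential in the plane, no method can consistently decide whether a $C^2$ covariate has an effect, even a linear trend.

The rates can be made explicit. On the torus, for $p=1$ and $\beta=0$, stationarity gives
\begin{equation}\label{eq:rpa}
J_n=\sum_{k\ne0}\frac{|\hat z_k|^2}{\hat\phi_k+1/\mu_n}.
\end{equation}
This is the variance predicted in physics by the Debye--H\"uckel approximation. For a Mat\'ern potential and $|\hat z_k|^2\asymp|k|^{-2s-d}$ with $0<s<\nu+d/2$, it gives $J_n\asymp\mu_n^{1-2s/(2\nu+d)}$. At $s=\nu+d/2$ it gives $J_n\asymp\log\mu_n$.

\subsection{The limiting Gaussian field}

The next result explains why $H$ appears. Consider the observable field $U_n(u)=\sum_{v\in\bX}\phi(u-v)-n\int\phi_u$.

\begin{theorem}\label{thm:field}
Assume \ref{C1}--\ref{C2} and let $g$ be bounded. Then $\rho_n/n\to1$ in $L^1(D)$, and in distribution in $L^1(D)$,
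\[
U_n-\int U_n\ \Rightarrow\ g+G-\int(g+G),
\qquad
\frac{\lambda(\cdot,\bX)}{\int\lambda(\cdot,\bX)}\ \Rightarrow\ \frac{e^{-G}}{\int e^{-G}}.
\]
\end{theorem}

The two intensities therefore behave very differently. The intensity becomes flat whatever the covariates are, while the conditional intensity remains random and log-Gaussian. The covariate term survives in $U_n$, which follows a geostatistical regression model in the limit.

\subsection{Interaction parameters}

\begin{theorem}\label{thm:int}
Assume \ref{C1}--\ref{C3}.
\begin{enumerate}[(i)]
\item Unknown strength: let the potential be $\psi\phi$, with $(\psi,\beta_0,\bbeta)\in(0,\infty)\times\RR^{1+p}$ unknown. Then $\psi$ is estimable, and $\bv^\top\bbeta$ is estimable if and only if $\bv\perp\cV$.
\item Microergodicity: let $D$ be the torus and let $\phi'$ also satisfy \ref{C1}--\ref{C2}. If
\begin{equation}\label{eq:FH}
\sum_{k\in\ZZ^d}\big(\hat\phi'_k/\hat\phi_k-1\big)^2<\infty,
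\end{equation}
then $\P^\phi_{n,0}$ and $\P^{\phi'}_{n,0}$ are mutually contiguous. Otherwise their total variation distance tends to one.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:FH} is the Feldman--H\'ajek criterion for equivalence of the Gaussian measures with covariances $\phi$ and $\phi'$. For Mat\'ern potentials, $\hat\phi_k=\psi(R^{-2}+|k|^2)^{-\nu-d/2}$, it shows that two ranges $R\neq R'$ with the same $\psi$ and $\nu$ can be distinguished if and only if $d\ge4$. This is the point process counterpart of the theorem of \citet{Zhang04}.

\section{Pseudo-likelihood and its regularized versions}\label{sec:pl}

\subsection{Asymptotic results}

The log-pseudo-likelihood and its adaptive lasso version are
\[
\ell(\beta_0,\bbeta)=\sum_{u\in\bX}\log\lambda(u,\bX\setminus u)-\int\lambda(\cdot,\bX),
\qquad
Q(\beta_0,\bbeta)=\frac{\ell(\beta_0,\bbeta)}{\mu_n}-\sum_{j=1}^p\tau_{n,j}|\beta_j|.
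\]

\begin{theorem}\label{thm:pl}
Assume \ref{C1}--\ref{C3}, with $\phi$ known.
\begin{enumerate}[(i)]
\item Inconsistency: the maximum pseudo-likelihood estimator $\check\bbeta$ satisfies
\[
\check\bbeta-\bbeta\ \Rightarrow\ \arg\max_{\bb\in\RR^p}\Big\{\int\bb^\top\bz-\log\int e^{\bb^\top\bz-G}\Big\},
\]
and the law of the limit has support $\RR^p$. The score at the true parameter is not $o_\P(\mu_n)$.
\item Regularization: if $\bbeta\ne0$, no choice of tuning parameters $\tau_{n,j}\ge0$ makes the maximizer of $Q$ converge to $\bbeta$ in probability. This holds even if they depend on the data and on the true parameter.
\end{enumerate}
\end{theorem}

This does not contradict \citet{CBC23}. It shows that their hypothesis of a score of order $\sqrt{\mu_n}$ fails for every model considered here.

The usual way of checking that hypothesis, through the variance, also fails for the Strauss model. The Georgii--Nguyen--Zessin (GNZ) formula gives \citep[cf.][]{BMP08}
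\[
\Var\Big(N-\int\lambda(\cdot,\bX)\Big)=\mu_n+\EE\iint\lambda(u,\bX)\lambda(v,\bX)\{1-e^{-\phi(u-v)}\}\,\dd u\,\dd v .
\]
If $\phi\ge0$ is bounded away from zero near the origin, splitting $D$ into small cells and using the Cauchy--Schwarz inequality shows that this is at least $c\mu_n^2$.

\subsection{Practical considerations and scope}

For dense patterns the likelihood should be preferred, although its maximization requires simulation. Its standard errors do not. Let $\mathbf A=(\Id+\boldsymbol\Phi)^{-1}$ with $\boldsymbol\Phi=\{\phi(u-v)\}_{u,v\in\bX}$, and let $\bZ$ have rows $\bz(u)^\top$, $u\in\bX$. Then
\[
\hat\bJ_n=\bZ^\top\Big(\mathbf A-\frac{\mathbf A\one\one^\top\mathbf A}{\one^\top\mathbf A\one}\Big)\bZ .
\]
This is the generalized least squares information for covariance $\phi$ with a unit nugget. It does not involve $\bbeta$, so it shows before fitting which covariates the data can inform.

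Our results are for fixed $p$ and for the boundary conditions in \eqref{eq:lambda}. Efficiency is proved for known $\phi$ only.

\appendix

\section{Preliminaries}

Put $\kappa=\|1\|_H^2$. The unit ball $B_H$ of $H$ is compact in $C(D)$, and a bounded sequence of $H$ that converges uniformly also converges weakly in $H$. We use three definitions.
\begin{itemize}
\item Measures $m_n$ \emph{fill} $D$ if $m_n(O)\to\infty$ for every nonempty open $O\subset D$.
\item Functions $f_n$ form a \emph{regular} sequence if $\|f_n-h_n\|_\infty\to0$ for some bounded sequence $(h_n)$ of $H$.
\item A sequence $(\phi_n,g_n)$ is \emph{admissible} if $(g_n)$ is uniformly bounded and relatively compact in $L^1(D)$, and $(1-\epsilon_n)\cE_\phi\le\cE_{\phi_n}\le(1+\epsilon_n)\cE_\phi$ with $\epsilon_n\to0$.
\end{itemize}
In the last case $\phi_n$ also has reproducing space $H$, with norm $(1+o(1))\|\cdot\|_H$, and $\sup_u\|\phi_{n,u}-\phi_u\|_H\le\epsilon_n\phi(0)^{1/2}$. Adding a regular sequence to $(g_n)$ preserves admissibility.

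We use the subsequence principle in two ways. Bounds valid along all admissible sequences are uniform over compact families of parameters. Also, if the hypotheses of Lemmas~\ref{lem:H} and~\ref{lem:spin} hold in probability, so do their conclusions.

\begin{lemma}\label{lem:H}
Let $(m_n)$ fill $D$.
\begin{enumerate}[(a)]
\item If $(f_n)$ is regular and $m_n(f_n^2)=O(1)$, then $\|f_n\|_\infty\to0$.
\item If $h_n\to h$ in $H$, then $I(h_n;m_n)\to\|h\|_H^2$.
\item There is $\vartheta<2$ such that, for all $\varepsilon\le1$, $B_H$ has an $\varepsilon$-net in $C(D)$ with at most $\exp(C\varepsilon^{-\vartheta})$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sequence is relatively compact for the uniform norm and its limit points are continuous. A nonzero limit point would make $m_n(f_n^2)$ unbounded.

(b) Clearly $I(h_n;m_n)\le\|h_n\|_H^2$. By (a), the minimizers in \eqref{eq:I} converge to $h$ uniformly, hence weakly. Lower semicontinuity of the norm gives the result.

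(c) We follow \citet{KL93}. By \ref{C1}, $G$ belongs to some H\"older ball with probability at least $1/2$. That ball is covered by $\exp(C\varepsilon^{-\varsigma})$ uniform balls of radius $\varepsilon$, for some $\varsigma<\infty$. Anderson's inequality then gives $\P(\|G\|_\infty\le\varepsilon)\ge\frac12\exp(-C\varepsilon^{-\varsigma})$. By the Cameron--Martin formula,
\[
\P(\|G-h\|_\infty\le\varepsilon)\ge e^{-t^2/2}\,\P(\|G\|_\infty\le\varepsilon),\qquad h\in tB_H.
\]
So a maximal $3\varepsilon$-separated subset of $tB_H$ has at most $2\exp(t^2/2+C\varepsilon^{-\varsigma})$ elements. Taking $t=\varepsilon^{-\varsigma/2}$ and rescaling gives $\vartheta=2\varsigma/(\varsigma+2)$.
\end{proof}

\section{A spin system on a dense set}

Let $\bY=\bY_n$ be deterministic finite sets that fill $D$, and let $\phi_n$ be as in an admissible sequence. The matrix $K=\{\phi_n(u-v)/2\}_{u,v\in\bY}$ is invertible by \ref{C2}. Let $\EE_\bY$ denote expectation for the law on $\sigma\in\{\pm1\}^\bY$ proportional to $e^{-\sigma^\top K\sigma/2}$. We identify functions with their restrictions to $\bY$ and put
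\[
\sigma(f)=\sum_{u\in\bY}\sigma_uf(u),\qquad q(f,f')=f^\top(\Id+K)^{-1}f',\qquad q(f)=q(f,f).
\]
By the kernel ridge regression formula, $q(f)=\min_h\{2\|h\|^2+\bY((f-h)^2)\}$, where the norm is that of $\phi_n$. The residual of the minimizer on $\bY$ is $a=(\Id+K)^{-1}f$. Hence, uniformly in $f$,
\begin{equation}\label{eq:qI}
q(f)=a^\top Ka+|a|^2=(2+o(1))\,I(f;\bY/2).
\end{equation}

\begin{lemma}\label{lem:spin}
There are $C_0,c_0>0$, depending only on $\phi$ and $D$, with the following properties.
\begin{enumerate}[(a)]
\item For $n$ large, $\EE_\bY e^{\sigma(f)}\le C_0e^{32q(f)}$ for all $f$.
\item If $(f_n)$ is regular, $q(f_n)=O(1)$ and $q(f_n,1)\to0$, then
\[
\EE_\bY\sigma(f_n)^2-q(f_n)\to0,\qquad \EE_\bY\sigma(f_n)\sigma(1)\to0,\qquad\liminf\EE_\bY\sigma(1)^2\ge c_0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=\mathcal N(0,K)$. Since $f=Ka+a$,
\[
\sigma(f)-\tfrac12\sigma^\top K\sigma=\tfrac12a^\top Ka+\sigma^\top a-\tfrac12(\sigma-a)^\top K(\sigma-a).
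\]
We write the exponential of the last term as $\int e^{i(\sigma-a)^\top x}\gamma(\dd x)$ and sum over $\sigma$. This gives
\begin{equation}\label{eq:KS}
\EE_\bY e^{\sigma(f)}=e^{a^\top Ka/2}\,\frac{S(a)}{S(0)},\qquad
S(a)=\int e^{-ia^\top x}\prod_{u}\cosh(a_u+ix_u)\,\gamma(\dd x).
\end{equation}
Let $w(t)=\max(|\cos t|,1/8)$. We have $|\cosh(s+it)|^2=\cos^2t+\sinh^2s$ and $1+64\sinh^2s\le\cosh^{128}s\le e^{64s^2}$. Therefore
\begin{equation}\label{eq:env}
|\cosh(s+it)|\le w(t)\,e^{32s^2}.
\end{equation}

Fix $\delta\in(0,1/8]$ and define
\[
Z=\int_{[-\delta,\delta]^\bY}\prod_u\cos x_u\,\gamma(\dd x),\qquad
\cM(B)=\frac1Z\int_B\prod_uw(x_u)\,\gamma(\dd x).
\]
The restriction of $\cM$ to $[-\delta,\delta]^\bY$ is a symmetric probability measure. We denote its expectation by $\EE_0$ and its variable by $\chi$. The Hessian of its negative log-density is at least $K^{-1}+\Id$. The concentration inequality for strongly log-concave measures \citep{BL00} thus gives, for smooth odd $F$,
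\begin{equation}\label{eq:conc}
\log\EE_0e^{F(\chi)}\le\tfrac12\sup_{[-\delta,\delta]^\bY}\nabla F^\top(K^{-1}+\Id)^{-1}\nabla F\le\tfrac12\sup_{[-\delta,\delta]^\bY}|\nabla F|^2 .
\end{equation}

\emph{Step 1: small boxes.} Let $B=\prod_uB_u$ be a product of closed intervals of length at most $\delta$. We claim that
\begin{equation}\label{eq:box}
\cM(B)\le\exp\Big\{-\min_{x\in B}\Big(\tfrac12x^\top K^{-1}x+\tfrac14\sum_u\sin^2x_u\Big)\Big\}.
\end{equation}
It is essential that no factor depending on $|\bY|$ appears.

We construct functions $V_u$ and $e_u$ on $B_u$ such that $w\le e^{-V_u}$, $2V_u\ge\max(\sin^2,e_u^2)$ and, whenever $y,y+t\in B_u$,
\begin{equation}\label{eq:breg}
V_u(y+t)-V_u(y)-V_u'(y)\,t\ \ge\ -\log\cos t+e_u(y)(\tan t-t).
\end{equation}
Suppose first that $|\cos|\ge1/8$ on $B_u$, so that $B_u\subset k\pi+(-\pi/2,\pi/2)$ for some $k$. Take $V_u=-\log|\cos|$ and $e_u(y)=y-k\pi$. Both sides of \eqref{eq:breg} vanish at $t=0$, together with their first derivatives. Their second derivatives are $\sec^2(t+e_u(y))$ and $\sec^2t+e_u(y)(\sec^2)'(t)$. So \eqref{eq:breg} follows from the convexity of $\sec^2$. Otherwise $|\cos y_0|<1/8$ for some $y_0\in B_u$, and $w\le1/4$ on $B_u$. We then take $V_u(y)=1+(y-y_0)^2$ and $e_u=0$.

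Let $x^*$ minimize $\Psi(x)=\frac12x^\top K^{-1}x+\sum_uV_u(x_u)$ over $B$, and put $F(\chi)=\sum_ue_u(x_u^*)(\tan\chi_u-\chi_u)$. If $x^*+\chi\in B$, then $\nabla\Psi(x^*)^\top\chi\ge0$, so \eqref{eq:breg} gives
\[
\Psi(x^*+\chi)\ge\Psi(x^*)+\tfrac12\chi^\top K^{-1}\chi-\sum_u\log\cos\chi_u+F(\chi).
\]
Since $B-x^*\subset[-\delta,\delta]^\bY$, it follows that $\cM(B)\le e^{-\Psi(x^*)}\EE_0e^{-F}$. The function $F$ is odd and
\[
|\nabla F|^2\le\tan^4\delta\sum_ue_u(x_u^*)^2\le\sum_uV_u(x_u^*).
\]
By \eqref{eq:conc}, $\EE_0e^{-F}\le\exp\{\frac12\sum_uV_u(x_u^*)\}$, and \eqref{eq:box} follows.

\emph{Step 2: localization.} Let $\Omega_k=k\pi\one+[-\delta,\delta]^\bY$. We claim that
\begin{equation}\label{eq:loc}
\cM(\RR^\bY)\le C_\delta,\qquad\cM\Big(\RR^\bY\setminus\bigcup_{k\in\ZZ}\Omega_k\Big)\to0 .
\end{equation}
Choose $M>1$ with $(4M)^\vartheta<M^2$. For $l\ge0$ put $t_l=M^l$ and $r_l=4^{-l-1}\delta$. Let $\mathcal H_l$ be an $r_l$-net of $t_lB_H$ given by Lemma~\ref{lem:H}(c). For $h\in\mathcal H_l$, consider the box
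\[
B_{l,h}=\{x:\ |x_u-h(u)|\le2r_l\text{ for all }u\in\bY\}.
\]
We retain it if $l=0$, or if it contains the restriction of no element of $t_{l-1}B_H$.

The retained boxes cover $\RR^\bY$. Indeed, every $x$ is the restriction of an element of $H$. So there is a least $l$ such that $x$ is within uniform distance $r_l$ of the restriction of an element of $t_lB_H$. Then $x\in B_{l,h}$ for some $h\in\mathcal H_l$. If $l\ge1$, this box has side $4r_l=r_{l-1}$, and it is retained because $l$ is minimal.

On a retained box with $l\ge1$ we have $x^\top K^{-1}x\ge t_{l-1}^2$ for $n$ large, so its mass is at most $e^{-t_{l-1}^2/2}$ by \eqref{eq:box}. These bounds do not depend on $n$, and
\[
\sum_{l\ge1}|\mathcal H_l|\,e^{-t_{l-1}^2/2}\le\sum_{l\ge1}\exp\big\{C_\delta(4M)^{l\vartheta}-M^{2l-2}/2\big\}<\infty .
\]
This proves the first claim.

Now fix $l$ and $h$. If $\|h-k\pi\|_\infty\le\delta/2$ for some $k$, then $B_{l,h}\subset\Omega_k$. Otherwise, since $h$ is continuous and $D$ is connected, $\mathrm{dist}(h,\pi\ZZ)\ge\delta/2+\eta$ on a nonempty open set $O$, for some $\eta>0$. On $B_{l,h}$ we then have $\sum_u\sin^2x_u\ge\bY(O)\sin^2\eta\to\infty$, so $\cM(B_{l,h})\to0$. Dominated convergence over $(l,h)$ proves the second claim.

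\emph{Step 3: the contribution of $\Omega_k$.} Put $\kappa_n=\one^\top K^{-1}\one$ and $\eta_n=\kappa_n-q(1)$. We have $q(1)\le\kappa_n\le2\kappa+o(1)$, and $q(1)\to2\kappa$ by Lemma~\ref{lem:H}(b). Hence $\eta_n\to0$.

Suppose that $|a|=O(1)$ and $\max_u|a_u|\to0$. The substitution $x=k\pi\one+\chi$ shows that $\Omega_k$ contributes
\[
(-1)^{k|\bY|}\,e^{-ik\pi a^\top\one-\kappa_nk^2\pi^2/2}\ \EE_0(L_kA)
\]
to $S(a)/Z$, where
\[
L_k=e^{-k\pi\one^\top K^{-1}\chi},\qquad
A=\prod_ue^{-ia_u\chi_u}(\cosh a_u+i\sinh a_u\tan\chi_u).
\]
Since $K^{-1}(K^{-1}+\Id)^{-1}K^{-1}=K^{-1}-(\Id+K)^{-1}$, inequality \eqref{eq:conc} gives $\EE_0L_k^2\le e^{2k^2\pi^2\eta_n}$. By symmetry $\EE_0L_k\ge1$. Thus $\EE_0(L_k-1)^2\le e^{2k^2\pi^2\eta_n}-1$.

Next, Taylor expansion gives
\[
A=\exp\Big\{\tfrac12\sum_ua_u^2\sec^2\chi_u+i\sum_ua_u(\tan\chi_u-\chi_u)+O\Big(\sum_u|a_u|^3\Big)\Big\}.
\]
By \eqref{eq:conc}, the middle sum has second moment at most $|a|^2\tan^4\delta$. So $A$ is bounded and $\EE_0|A-e^{|a|^2/2}|\le C\delta^2+o(1)$, with $C$ independent of $\delta$.

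We sum over $k$, and use \eqref{eq:env} and \eqref{eq:loc} outside the sets $\Omega_k$. The result is
\begin{equation}\label{eq:S}
\big|S(a)/Z-e^{|a|^2/2}\Theta_n(a^\top\one)\big|\le C\delta^2+o(1),\qquad S(0)/Z=\Theta_n(0)+o(1),
\end{equation}
where, by Poisson summation,
\[
\Theta_n(y)=\sum_{k\in\ZZ}(-1)^{k|\bY|}e^{-ik\pi y-\kappa k^2\pi^2}
=\frac1{\sqrt{\pi\kappa}}\sum_{m\in|\bY|+2\ZZ}e^{-(m-y)^2/(4\kappa)} .
\]
In particular $\Theta_n(0)$ takes only two values, both positive.

\emph{Step 4: conclusion.} Part (a) follows from \eqref{eq:KS}, \eqref{eq:env}, \eqref{eq:loc} and the second part of \eqref{eq:S}, with $\delta=1/8$.

For (b), take $f=tf_n+s$ with $s,t\in\RR$. Then $|a|=O(1)$, and $\max_u|a_u|\to0$ by Lemma~\ref{lem:H}(a). Also $a^\top\one=q(f,1)=2\kappa s+o(1)$ and $q(f)=t^2q(f_n)+2\kappa s^2+o(1)$. As $\delta$ is arbitrary, \eqref{eq:KS} and \eqref{eq:S} yield
\[
\EE_\bY e^{t\sigma(f_n)+s\sigma(1)}=e^{t^2q(f_n)/2}\,\frac{\sum_me^{sm-m^2/(4\kappa)}}{\sum_me^{-m^2/(4\kappa)}}+o(1),
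\]
with sums over $|\bY|+2\ZZ$. Take a subsequence along which $q(f_n)$ converges and $|\bY|$ has constant parity. The limit is the Laplace transform of a centred Gaussian variable and an independent nondegenerate lattice variable. Convergence of Laplace transforms implies convergence of moments.
\end{proof}

\section{Fluctuations of linear statistics}

In this appendix $(\phi_n,g_n)$ is admissible and $\bX$ has law $\P=\P^{\phi_n}_{n,g_n}$. A set is $r$-dense if every point of $D$ is within distance $r$ of it.

\begin{lemma}\label{lem:lln}
For each $k$, $\EE N^k=O(n^k)$. For each $\varepsilon>0$, $\sup_{\|f\|_\infty\le1}\P(|\bar\bX(f)|>\varepsilon n)$ is exponentially small in $n$. Consequently $\rho_n/n\to1$ in $L^1$, and for each $r>0$ the probability that $\bX$ is not $r$-dense is exponentially small.
\end{lemma}

\begin{proof}
Let $\mathcal L$ denote the expression \eqref{eq:density}. Partition $D$ into $m$ cells $D_i$ of diameter at most $\varepsilon$. Under $\Pi_n$, the event that each $D_i$ has exactly $\lfloor n|D_i|\rfloor$ points has probability at least $cn^{-m/2}$. Given this event, the points are independent and uniform in their cells, and the mean of $\bar\bX$ has total variation at most $m$. The conditional means of $\bar\bX(g_n)$ and $\cE_{\phi_n}(\bar\bX)$ are therefore $O(m)$ and $O(m^2+n\varepsilon^\alpha)$. Since $\varepsilon$ is arbitrary, Jensen's inequality gives $\Pi_n(\mathcal L)\ge e^{-o(n)}$.

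By \ref{C2} and compactness, we can choose $h_n$ in a finite subset of $H$ so that $\|g_n-h_n\|_{L^1}\le\varepsilon$ and $\|h_n\|_\infty\le1+\sup_j\|g_j\|_\infty$. For $n$ large, $\bar\bX(h_n)\le\|h_n\|_H^2+\frac12\cE_{\phi_n}(\bar\bX)$. Hence
\[
\Pi_n(\mathcal L^2)\le C_\varepsilon\,\Pi_n\big(e^{2\bar\bX(g_n-h_n)}\big)\le C_\varepsilon e^{Cn\varepsilon}.
\]
The Cauchy--Schwarz inequality now gives $\P(E)\le e^{o(n)}\Pi_n(E)^{1/2}$, uniformly over events $E$. The assertions follow from the Chernoff bounds for the Poisson process.
\end{proof}

We now duplicate. Let $\bX'$ be an independent copy of $\bX$, let $\bY=\bX\cup\bX'$, and set $\sigma_u=1$ on $\bX$ and $\sigma_u=-1$ on $\bX'$. Under $\Pi_n\otimes\Pi_n$, the signs are uniform given $\bY$. Moreover
\[
\cE_{\phi_n}(\bar\bX)+\cE_{\phi_n}(\bar\bX')=\tfrac12\cE_{\phi_n}(\bar\bX+\bar\bX')+\tfrac12\cE_{\phi_n}(\bX-\bX'),
\]
and $\bar\bX+\bar\bX'$ is a function of $\bY$. So, \emph{whatever $g_n$ is}, the conditional law of $\sigma$ given $\bY$ is the law of Lemma~\ref{lem:spin}. Also
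\begin{equation}\label{eq:dup}
\mathrm{Cov}\{\bX(f),\bX(f')\}=\tfrac12\,\EE\,\sigma(f)\sigma(f').
\end{equation}

There is $r>0$ such that, for $n$ large, the bound of Lemma~\ref{lem:spin}(a) holds for every $r$-dense $\bY$. Otherwise a sequence of counterexamples would fill $D$. Applying that bound to $\pm f/\sqrt{q(f)}$, we get
\begin{equation}\label{eq:good}
\EE_\bY\sigma(f)^2\le C\,I(f;\bY/2)\quad\text{for all }f,\quad\text{on }E_n=\{\bY\text{ is $r$-dense}\}.
\end{equation}
On $E_n^c$ we use $\sigma(f)^2\le|\bY|\,\bY(f^2)$. By \eqref{eq:I}, both $\EE I(f;\bX)$ and $\EE I(f;\bY/2)$ are at most $I(f;\rho_n)$. Therefore
\begin{equation}\label{eq:var}
\Var\,\bX(f)\le C\,I(f;\rho_n)+\varpi_n(f^2)\qquad\text{for all bounded }f,
\end{equation}
where the measure $\varpi_n=\EE[\,|\bY|\,\bY(\cdot)\,;E_n^c]$ has total mass $o(1)$ by Lemma~\ref{lem:lln}.

\begin{lemma}\label{lem:tilt}
If $(F_n)$ is regular and $I(F_n;\rho_n)=O(1)$, then $\EE e^{(\bX-\rho_n)(F_n)}=O(1)$, and the laws $\P^{\phi_n}_{n,g_n+F_n}$ and $\P$ are mutually contiguous.
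\end{lemma}

\begin{proof}
Write $F_n=h_n+a_n$, where $h_n$ is the minimizer in $I(F_n;\rho_n)$. Let the index $t\in[0,1]$ refer to $g_n+tF_n$, and put $y(t)=\EE_t\bX(a_n^2)$. The quantities $y(0)$, $\|h_n\|_H$ and $\|a_n\|_\infty$ are bounded. By \eqref{eq:var}, both $\Var_t\bX(F_n)$ and $\Var_t\bX(a_n^2)$ are at most $C(1+y(t))$. The same bound holds for $y'(t)=\mathrm{Cov}_t\{\bX(a_n^2),\bX(F_n)\}$. Gronwall's lemma bounds $y$, and hence $\sup_t\Var_t\bX(F_n)$.

The log-Laplace transform thus has a bounded second derivative on $[0,1]$, which gives the first claim. It also follows that the log-likelihood ratio has bounded mean and variance under both laws. This implies mutual contiguity.
\end{proof}

\begin{proposition}\label{prop}
Let $\bff_n$ be a vector of regular sequences with $I(f_{n,i},f_{n,j};\rho_n)\to\Sigma_{ij}$ and $I(f_{n,i},1;\rho_n)\to0$. Put $\Lambda_n(s,\bt)=\log\EE\exp\{(\bX-\rho_n)(s+\bt^\top\bff_n)\}$.
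\begin{enumerate}[(a)]
\item Both $I(s+\bt^\top\bff_n;\bX)$ and $I(s+\bt^\top\bff_n;\bY/2)$ converge in probability to $\kappa s^2+\bt^\top\Sigma\bt$.
\item Uniformly on compact sets, $\Lambda_n$ is bounded and
\[
\nabla^2\Lambda_n=\begin{pmatrix}v_n&0\\0&\Sigma\end{pmatrix}+o(1),\qquad v_n(s,\bt)\ge c_0/2 .
\]
In particular $\Lambda_n(s,\bt)=\Lambda_n(s,0)+\frac12\bt^\top\Sigma\bt+o(1)$, and $(\bX-\rho_n)(\bff_n)\Rightarrow\mathcal N(0,\Sigma)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Write $F_n=s+\bt^\top\bff_n=h_n+a_n$ as in the previous proof. By Lemma~\ref{lem:H}, $\|a_n\|_\infty\to0$ and $I(F_n;\rho_n)\to\kappa s^2+\bt^\top\Sigma\bt$. Minimality gives $\langle h_n,k\rangle_H=\rho_n(a_nk)$ for all $k\in H$. Let $h_n+k_n$ be the minimizer in $I(F_n;\bX)$. Expanding the squares,
\[
I(F_n;\bX)=I(F_n;\rho_n)+(\bX-\rho_n)(a_n^2)-2(\bX-\rho_n)(a_nk_n)+\|k_n\|_H^2+\bX(k_n^2).
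\]
The second term is $o_\P(1)$ by \eqref{eq:var}, because $\rho_n(a_n^4)\to0$.

For the third term, let $(e_j)$ be an orthonormal basis of $H$ and put $\zeta_{nj}=(\bX-\rho_n)(a_ne_j)$. By \eqref{eq:var},
\[
\sum_{j>m}\EE\zeta_{nj}^2\le C\Big\|\sum_{j>m}e_j^2\Big\|_\infty\qquad\text{for all }m\ge0 .
\]
Since $\sum_je_j^2=\phi(0)$, Dini's theorem shows that the right side tends to zero as $m\to\infty$. Next, $I(F_n;\bX)$ and $\bX(a_n^2)$ have bounded means, so $\|k_n\|_H$ and $\bX(k_n^2)$ are $O_\P(1)$. Lemma~\ref{lem:H}(a) gives $\|k_n\|_\infty=o_\P(1)$, and so $\langle k_n,e_j\rangle_H=o_\P(1)$ for each $j$. Therefore
\[
(\bX-\rho_n)(a_nk_n)=\sum_j\zeta_{nj}\langle k_n,e_j\rangle_H=o_\P(1).
\]

We have shown that $I(F_n;\bX)\ge I(F_n;\rho_n)-o_\P(1)$. The same holds for $\bY/2$, because $I(f;m)$ is concave in $m$. Both variables are nonnegative with mean at most $I(F_n;\rho_n)$, and (a) follows.

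(b) Boundedness follows from Lemma~\ref{lem:tilt}. For a bounded sequence $(s_n,\bt_n)$, let $\P'$ be the law with $g_n+s_n+\bt_n^\top\bff_n$ in place of $g_n$. Then $\nabla^2\Lambda_n(s_n,\bt_n)$ is the covariance matrix of $(N,\bX(\bff_n))$ under $\P'$. By contiguity, (a) also holds under $\P'\otimes\P'$. So, by \eqref{eq:qI}, $q(\bt^\top\bff_n)\to2\bt^\top\Sigma\bt$ and $q(\bt^\top\bff_n,1)\to0$ in probability. Lemma~\ref{lem:spin}(b) then gives the behaviour of the conditional second moments of $\sigma(\bt^\top\bff_n)$ and $\sigma(1)$. These conditional moments are uniformly integrable, since the bound on $\Lambda_n$ gives both variables bounded exponential moments under $\P'\otimes\P'$. We conclude by \eqref{eq:dup}. The last assertions follow by integration, using $\nabla\Lambda_n(0,0)=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We begin with a compactness property. Suppose that $F_n=s_n+\bb_n^\top\bz$ satisfies $I(F_n;\rho_n)=O(1)$, possibly along a subsequence. We claim that
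\begin{equation}\label{eq:compact}
(F_n)\text{ is regular, }(\bb_n)\text{ is bounded, and its limit points lie in }\cV.
\end{equation}
Write $F_n=h_n+a_n$ as before. Since $\rho_n(a_n^2)=O(1)$ and $\rho_n/n\to1$ in $L^1$, the sequence $a_n$ tends to zero in measure. As $h_n$ is uniformly bounded, \ref{C3} shows that $(s_n,\bb_n)$ is bounded. Every subsequence therefore has a further subsequence along which $F_n\to F$ and $h_n\to h\in H$ uniformly. Then $F=h$ a.e., hence everywhere by our convention on $\bz$. This proves \eqref{eq:compact}.

(i) By \eqref{eq:compact}, Proposition~\ref{prop} applies to $\bff_n=\bJ_n^{-1/2}(\bz-\mathbf c_n)$, with $\Sigma=\Id$. We parametrize the model as $g+s+\bt^\top\bff_n$. The log-likelihood ratio is
\[
s(N-\mu_n)+\bt^\top\mathbf T_n-\Lambda_n(s,\bt),\qquad\mathbf T_n=(\bX-\rho_n)(\bff_n)\Rightarrow\mathcal N(0,\Id).
\]
It is concave, and its gradient at the origin is $O_\P(1)$. On each compact set its Hessian is eventually at most $-\frac14\min(c_0,1)\Id$. So the maximizer $(\hat s,\hat\bt)$ exists with probability tending to one and is $O_\P(1)$. The likelihood equation and Proposition~\ref{prop}(b) give
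\[
\mathbf T_n=\nabla_\bt\Lambda_n(\hat s,\hat\bt)=\hat\bt+o_\P(1).
\]
Since $\hat\bt=\bJ_n^{1/2}(\hat\bbeta-\bbeta)$, this proves asymptotic normality and \eqref{eq:lan}. Finally, by Proposition~\ref{prop}(a),
\[
\bt^\top\bJ_n^{-1/2}\hat\bJ_n\bJ_n^{-1/2}\bt=\min_sI(s+\bt^\top\bff_n;\bX)\to|\bt|^2\quad\text{in probability}.
\]

(ii) For $h\in H$ we have $I(z_j;\rho_n)\le\|h\|_H^2+n\{\int(z_j-h)^2+o(1)\}$. As $H$ is dense in $L^2$, this gives $\bJ_n=o(n)$. The limit for $\bb\in\cV$ follows from Lemma~\ref{lem:H}(b). The divergence for $\bb\notin\cV$ follows from \eqref{eq:compact}.

(iii) Contiguity is Lemma~\ref{lem:tilt} with $F_n=\bb^\top\bz$. It rules out consistent estimation of $\bv^\top\bbeta$ when $\bv^\top\bb\ne0$. Applied at a parameter with $\beta_j=0$, it also rules out consistent selection when $b_j\ne0$. Conversely, if $\bv\perp\cV$, then \eqref{eq:compact} gives
\[
\bv^\top\bJ_n^{-1}\bv=\sup\{(\bv^\top\bb)^2:\ \bb^\top\bJ_n\bb\le1\}\to0,
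\]
so $\bv^\top\hat\bbeta$ is consistent by (i). If $\bv$ is the $j$th basis vector, then $\hat s_j^2=(\hat\bJ_n^{-1})_{jj}$ is $o_\P(1)$ and $\hat\beta_j-\beta_j=O_\P(\hat s_j)$. Thresholding at $\hat s_j^{1/2}$ is therefore consistent.\qed

\section{Proof of Theorem~\ref{thm:field}}

We prove the theorem for any admissible sequence with $g_n\to g$ in $L^1$, taking $U_n(u)=\bar\bX(\phi_{n,u})$. The convergence of $r_n=\rho_n/n$ is in Lemma~\ref{lem:lln}. Put
\[
W_n=U_n-\EE U_n,\qquad W_n^\circ(u)=W_n(u)-(N-\mu_n)/\kappa=(\bX-\rho_n)(\phi_{n,u}-1/\kappa).
\]
If $u_n\to u$, then $\phi_{n,u_n}-1/\kappa\to\phi_u-1/\kappa$ in $H$. These limits are orthogonal to $1$, and their inner products are $\phi(u-v)-1/\kappa$. By Lemma~\ref{lem:H}(b) and Proposition~\ref{prop}, the finite-dimensional laws of $W_n^\circ$ converge to those of a centred Gaussian field $G^\circ$ with this covariance. The same proposition gives
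\[
\log\EE e^{-W_n(u)}=c_n+o(1)\quad\text{uniformly in }u,
\]
for a bounded sequence of constants $c_n$.

By Lemma~\ref{lem:tilt}, $\sup_{h\in B_H}\EE e^{(\bX-\rho_n)(h)}=O(1)$. Hence $\EE|W_n^\circ(u)-W_n^\circ(v)|^m\le C_m|u-v|^{\alpha m/2}$ for all $m$, and $W_n^\circ\Rightarrow G^\circ$ in $C(D)$ by Kolmogorov's criterion. Adding an independent $\mathcal N(0,1/\kappa)$ constant to $G^\circ$ gives $G$, and constants affect neither limit in the theorem.

The GNZ formula $\rho_n(u)=\EE\lambda(u,\bX)$ and \eqref{eq:lambda} now give, uniformly in $u$,
\begin{equation}\label{eq:PB}
\lambda(u,\bX)=\rho_n(u)\,e^{-W_n(u)-c_n+o(1)},\qquad
\EE U_n=g_n-\log r_n+c_n-\tfrac12\phi(0)+o(1).
\end{equation}
The first identity yields the limit of the normalized conditional intensity.

For the limit of $U_n$, it remains to show that $\log r_n\to0$ in $L^1$. Positive definiteness gives $\int(r_n-1)\EE U_n=n\,\cE_{\phi_n}\{(r_n-1)\dd u\}\ge0$. With \eqref{eq:PB}, this implies
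\[
\int(r_n-1)\log r_n\le C\|r_n-1\|_{L^1}\to0 .
\]
We conclude with the inequality $|\log r|\le2|r-1|+2(r-1)\log r$.\qed

\section{Proof of Theorem~\ref{thm:int}}

(i) Necessity follows from Theorem~\ref{thm:main}. For sufficiency, choose bounded, linearly independent functions $l_1,l_2,\dots$ with zero integral, whose span is dense in $\{f\in L^2:\int f=0\}$. Put $y_i=\int l_i(u)\bar\bX(\phi_u)\,\dd u$. By the sequential form of Theorem~\ref{thm:field} just proved,
\[
(y_i)_{i\le m}\Rightarrow\mathcal N(\bZ_m\bbeta/\psi,\ \mathbf C_m/\psi),
\]
uniformly on compact parameter sets. Here $\bZ_m=(\int l_iz_j)$ has rank $p$ for $m$ large, and $\mathbf C_m$ is the invertible covariance matrix of $(\int l_iG)_{i\le m}$.

We apply generalized least squares in this Gaussian model. The residual variance has law $\chi^2_{m-p}/\{(m-p)\psi\}$, so it estimates $1/\psi$ consistently as $m\to\infty$. The estimator of $\bv^\top\bbeta/\psi$ is unbiased, with variance
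\[
\psi^{-1}\sup\{(\bv^\top\bb)^2:\ \bb^\top\bZ_m^\top\mathbf C_m^{-1}\bZ_m\bb\le1\}.
\]
The constraint means that some $h\in B_H$ satisfies $\int l_i(\bb^\top\bz-h)=0$ for all $i\le m$. By compactness of $B_H$, such vectors $\bb$ stay bounded and have their limit points in $\cV$ as $m\to\infty$. So the variance tends to zero when $\bv\perp\cV$. Taking $m=m_n\to\infty$ slowly enough, along an exhaustion of the parameter space by compact sets, gives consistent estimators of $\psi$ and $\bv^\top\bbeta$.

(ii) Let $(e_k)$ be the real orthonormal Fourier basis of $L^2$, and put $\xi_k=\bar\bX(e_k)$. The $e_k$ are orthogonal in $H$, with $\|e_k\|_H^2=1/\hat\phi_k$. By stationarity, $\EE\xi_k=0$ for $k\ne0$. By Proposition~\ref{prop}, the variables $(\xi_k)_{k\ne0}$ converge in finite-dimensional law to independent $\mathcal N(0,1/\hat\phi_k)$ variables, and similarly under $\phi'$. If \eqref{eq:FH} fails, the two limits are singular by Kakutani's theorem. Total variation is lower semicontinuous under weak convergence, so the distance tends to one.

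Now assume \eqref{eq:FH}. Put $\Delta=\phi'-\phi$ and $\phi^t=\phi+t\Delta$ for $t\in[0,1]$. The ratios $\hat\phi^t_k/\hat\phi_k$ are bounded away from zero and infinity. If $t_n\to t$, then $(\phi^{t_n},0)$ is admissible for the potential $\phi^t$. The bounds below are therefore uniform in $t$.

The laws $\P^{\phi^t}_{n,0}$ form an exponential family with statistic $-T/2$, where $T=\cE_\Delta(\bar\bX)$. As in Lemma~\ref{lem:tilt}, it suffices to bound $\Var_tT$. By \eqref{eq:var}, $\Var_t\xi_k\le C/\hat\phi_k$. By \eqref{eq:PB}, $\hat\phi^t_0\,\EE_t\xi_0=\EE_tU_n$ is bounded. Hence $\EE_t\xi_k^2\le C/\hat\phi_k$ for all $k$.

After duplication, $T-T'=\sigma(F)$ with $F=\Delta*(\bar\bX+\bar\bX')$. The function $F$ depends on $\bY$ only, so the quadratic statistic has become linear in $\sigma$. On $E_n^c$ we have $|T-T'|\le C(|\bY|+n)^2$, which contributes $o(1)$ by Lemma~\ref{lem:lln}. On $E_n$ we use \eqref{eq:good}. Altogether,
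\[
\Var_tT\le C\,\EE_t\|F\|_H^2+o(1)
=C\sum_k\frac{\hat\Delta_k^2}{\hat\phi_k}\,\EE_t(\xi_k+\xi_k')^2+o(1)
\le C'\sum_k\frac{\hat\Delta_k^2}{\hat\phi_k^2}+o(1),
\]
which is bounded by \eqref{eq:FH}.\qed

\section{Proof of Theorem~\ref{thm:pl}}

(i) Let $\Gamma_n$ be the true conditional intensity, normalized to have integral one. By Theorem~\ref{thm:field}, $\Gamma_n\Rightarrow\Gamma=e^{-G}/\int e^{-G}$ in $L^1$. After maximizing over the intercept, the log-pseudo-likelihood at $\bbeta+\bb$ equals $N\,M_n(\bb)$ up to a term free of $\bb$, where
\[
M_n(\bb)=\bb^\top\bX(\bz)/N-\log\int e^{\bb^\top\bz}\,\Gamma_n .
\]
By Lemma~\ref{lem:lln}, $\bX(\bz)/N\to\int\bz$ in probability. So $M_n$ converges in law, locally uniformly, to $M(\bb)=\int\bb^\top\bz-\log\int e^{\bb^\top\bz}\,\Gamma$. By \ref{C3}, $M$ is strictly concave and tends to $-\infty$ at infinity. Concavity gives the convergence of the maximizers. It also shows that the maximizer of $M$ is continuous in $\Gamma$ for the $L^1$ norm.

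By \ref{C2}, $G$ has full support in $C(D)$. So the support of $\Gamma$ contains every density proportional to $e^{-\bb^\top\bz}$. For such a density the maximizer is $\bb$, which proves that the limit has support $\RR^p$. Taking $\bb^\top\bz=\pm z_j$ also shows that
\begin{equation}\label{eq:sign}
\partial_jM(0)=\int z_j(1-\Gamma)\quad\text{takes each sign with positive probability.}
\end{equation}
If the score $\big(N-\int\lambda,\ \bX(\bz)-\int\bz\lambda\big)$ were $o_\P(\mu_n)$, we would have $\int\bz\,\Gamma_n\to\int\bz$ in probability. This contradicts \eqref{eq:sign}.

(ii) Suppose that the maximizer $\tilde\bbeta$ of $Q$ converges to $\bbeta$ in probability, and that $\beta_j>0$; the case $\beta_j<0$ is symmetric. With probability tending to one, $\tilde\beta_j>0$. The first-order condition then gives
\[
\partial_jM_n(\tilde\bbeta-\bbeta)=\mu_n\tau_{n,j}/N\ge0 .
\]
The Hessian of $M_n$ is bounded because $\bz$ is, so the left side converges in law to $\partial_jM(0)$. Hence $\partial_jM(0)\ge0$ almost surely, which contradicts \eqref{eq:sign}.\qed

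\end{document}
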